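# A SHORT PROOF OF STRONG CONVERGENCE FOR THE COUPLED EXTRA-GRADIENT AND KM METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Yang coupled an extra-gradient type step for an inverse-strongly monotone mapping with a KM step for a non-expansive mapping in a Hilbert space. They proved that, when the variational inequality and the fixed point problem have a common solution, the iterates converge strongly to the one of least norm, under three conditions on the parameters. We give a short self-contained proof based on one descent inequality and one set of indices. Their condition on successive step sizes is not needed.

*Key words and phrases*: Extra-gradient method, KM iteration, Variational inequality, Fixed point, Minimum norm solution.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The variational inequality for a mapping $A:C\to H$ has the solution set

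$$VI(C,A)=\{w\in C:\ \langle Aw,v-w\rangle\ge 0\ \text{ for all } v\in C\}.$$

A classical way to approximate a solution is the extra-gradient method of Korpelevich [1], which takes two projected steps per iteration. For fixed points of a non-expansive mapping $S:C\to C$, the classical method is the Krasnosel'skii–Mann (KM) iteration, which averages the current point with its image. In infinite dimensions it need not converge in norm [2].

Yao, Liou and Yang [3] combined two projected steps, a small shrinkage toward the origin and a KM step, and obtained strong convergence. Their proof first bounds the iterates. It then uses Suzuki's lemma [4] and two further rounds of estimates to show that all residuals vanish. Weak limits are identified by demiclosedness and maximal monotonicity, and Xu's lemma [5] finishes the argument.

The shortest earlier approach to such theorems that we know comes from Maingé [6, 7]. He distinguishes two cases, according to whether the distance to the expected limit is eventually monotone. If it is not, he works at the last index where that distance increased. Saejung and Yotkaew [8] and He and Yang [9] turned this reasoning into lemmas on real sequences; a recent relative is [10, Lemma 3.1]. General convergence theorems for Halpern-type iterations with varying mappings are given in [11] and are used in [12] to shorten proofs. In this approach one still bounds the iterates first, and the case analysis is done either directly or inside the result cited.

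This note proves the theorem of [3] with no preliminary bound, no case analysis and no lemma on real sequences. We single out the steps at which a descent inequality fails to guarantee a prescribed decrease. Along those steps, the same inequality gives boundedness, vanishing residuals and strong convergence. Every other step moves closer to the limit.

The form of the descent inequality and the comparison with a last exceptional index follow Maingé [6, 7]. We also use Minty's lemma [13], the standard three-point estimate for inverse-strongly monotone mappings (cf. [14]), and the Abel–Dini construction of a more slowly divergent series. All three are proved below. The contribution is the way they are combined, in particular the choice of the index set (3.6).

## 2. Preliminaries

A mapping $S:C\to C$ is *non-expansive* if it is $1$-Lipschitz, and $Fix(S)$ denotes its fixed point set. A mapping $B:C\to H$ is *monotone* if $\langle Bu-Bv,u-v\rangle\ge0$ for all $u,v\in C$. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if

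$$\langle Au-Av,u-v\rangle\ge\alpha\|Au-Av\|^2\qquad(u,v\in C).$$

By the Cauchy–Schwarz inequality, such an $A$ is monotone and continuous, and so is $I-S$ when $S$ is non-expansive. For any $T:C\to C$, testing with $v=Tw$ shows that

$$VI(C,I-T)=Fix(T). \tag{2.1}$$

The metric projection $P_K$ onto a nonempty closed convex set $K$ satisfies

$$\langle P_Ku-u,\ P_Ku-v\rangle\le0\qquad(u\in H,\ v\in K). \tag{2.2}$$

We also use that bounded sequences in $H$ have weakly convergent subsequences, and that $C$ is weakly closed.

**Lemma 2.1** (Minty). *Let $B:C\to H$ be monotone and continuous, and let $w\in C$. Then $w\in VI(C,B)$ if and only if $\langle Bv,w-v\rangle\le0$ for all $v\in C$.*

*Proof.* If $w\in VI(C,B)$, then $\langle Bv,w-v\rangle\le\langle Bw,w-v\rangle\le0$. Conversely, given $u\in C$, take $v=w+s(u-w)$ with $0<s\le1$. Then $\langle Bv,u-w\rangle\ge0$, and letting $s\to0$ gives $\langle Bw,u-w\rangle\ge0$. ∎

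## 3. Main Results

Write $\Omega=VI(C,A)\cap Fix(S)$. The following is [3, Theorem 3.1] without its third hypothesis, $\lambda_{n+1}-\lambda_n\to0$.

**Theorem 3.1.** *Suppose that $A:C\to H$ is $\alpha$-inverse-strongly monotone, $S:C\to C$ is non-expansive and $\Omega\ne\emptyset$. Take $\beta\in(0,1)$, $\lambda_n\in[a,b]\subset(0,2\alpha)$, and $\alpha_n\in(0,1)$ with*

(i) $\alpha_n\to0$;

(ii) $\sum_n\alpha_n=\infty$.

*Then, for every $x_0\in C$, the sequence $\{x_n\}$ given by*

$$\begin{cases} z_n=P_C[x_n-\lambda_nAx_n],\\ y_n=P_C[(1-\alpha_n)(z_n-\lambda_nAz_n)],\\ x_{n+1}=\beta x_n+(1-\beta)Sy_n,\quad n\ge0,\end{cases} \tag{3.1}$$

*converges strongly to $p=P_\Omega(0)$.*

The proof rests on two facts and two conclusions, all under the hypotheses of the theorem. Put

$$c=1-\frac{b}{2\alpha}>0,\qquad t_n=\frac{\alpha_n}{1-\alpha_n}>0 .$$

Then $1-\alpha_n=1/(1+t_n)$, $t_n\to0$ and $\sum_nt_n=\infty$.

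**Fact 1.** By (2.1) and Lemma 2.1, a point $w\in C$ lies in $\Omega$ exactly when

$$\langle Av,w-v\rangle\le0\quad\text{and}\quad\langle v-Sv,w-v\rangle\le0\qquad\text{for all }v\in C. \tag{3.2}$$

In particular $\Omega$ is closed and convex, so $p$ is well defined.

**Fact 2.** Let $x,v\in C$, $0<\lambda\le b$, $t\ge0$ and $y=P_C[(x-\lambda Ax)/(1+t)]$. Then

$$\|y-v\|^2+c\|x-y\|^2+2\lambda\langle Av,y-v\rangle+2t\langle y,y-v\rangle\le\|x-v\|^2. \tag{3.3}$$

*Proof.* Multiplying (2.2) by $2(1+t)$ gives

$$2\langle y-x,y-v\rangle+2\lambda\langle Ax,y-v\rangle+2t\langle y,y-v\rangle\le0 .$$

The first term equals $\|x-y\|^2+\|y-v\|^2-\|x-v\|^2$. In the second term, use

$$\langle Ax-Av,y-v\rangle\ge\alpha\|Ax-Av\|^2-\|Ax-Av\|\,\|x-y\|\ge-\frac{\|x-y\|^2}{4\alpha}.$$

Since $1-\lambda/(2\alpha)\ge c$, (3.3) follows. ∎

Now set

$$d_n=\|x_n-p\|^2,\qquad r_n=c\|x_n-z_n\|^2+c\|z_n-y_n\|^2+\beta\|x_n-Sy_n\|^2 .$$

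**Conclusion 3.2.** For every $n\ge0$,

$$d_{n+1}\le d_n-(1-\beta)\big[r_n+2t_n\langle y_n,y_n-p\rangle\big]. \tag{3.4}$$

*Proof.* Apply (3.3) with $v=p$ to both projections in (3.1), with $t=0$ and $t=t_n$ respectively, and add. The terms containing $Ap$ are nonnegative because $p\in VI(C,A)$. Hence

$$\|y_n-p\|^2\le d_n-c\|x_n-z_n\|^2-c\|z_n-y_n\|^2-2t_n\langle y_n,y_n-p\rangle. \tag{3.5}$$

Insert $\|Sy_n-p\|\le\|y_n-p\|$ and (3.5) into the identity

$$d_{n+1}=\beta d_n+(1-\beta)\|Sy_n-p\|^2-\beta(1-\beta)\|x_n-Sy_n\|^2 .\qquad ∎$$

Let $\varepsilon_n=(t_0+\dots+t_n)^{-1/2}$. Then $\varepsilon_n$ decreases to $0$, while

$$\sum_{k=0}^nt_k\varepsilon_k\ge\varepsilon_n\sum_{k=0}^nt_k=\frac1{\varepsilon_n}\to\infty .$$

Collect the indices at which the bracket in (3.4) is small:

$$J=\{n\ge0:\ r_n+2t_n\langle y_n,y_n-p\rangle\le2t_n\varepsilon_n\}. \tag{3.6}$$

By (3.4),

$$d_{n+1}\le d_n-2(1-\beta)t_n\varepsilon_n\qquad(n\notin J). \tag{3.7}$$

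Since $d_n\ge0$ and $\sum_nt_n\varepsilon_n=\infty$, the set $J$ is infinite.

**Conclusion 3.3.** $x_{n+1}\to p$ as $n\to\infty$ in $J$.

*Proof.* In this proof $n$ runs through $J$. Completing the square in (3.6) gives

$$r_n+2t_n\|y_n-p/2\|^2\le2t_n\big(\varepsilon_n+\|p\|^2/4\big).$$

So $\{y_n\}_{n\in J}$ is bounded and $r_n\to0$. Consequently $x_n-y_n$, $z_n-y_n$ and $Sy_n-y_n$ all tend to $0$.

Choose a subsequence along which $\langle p,p-y_n\rangle$ tends to its upper limit over $J$ and $y_n$ converges weakly to some $w\in C$. Along it, $z_n$ also converges weakly to $w$. For each $v\in C$, (3.3) with $t=0$ and the monotonicity of $I-S$ give

$$\langle Av,z_n-v\rangle\le\frac{\|x_n-v\|^2-\|z_n-v\|^2}{2\lambda_n},\qquad
\langle v-Sv,y_n-v\rangle\le\langle y_n-Sy_n,y_n-v\rangle .$$

Both right-hand sides tend to $0$, by the previous paragraph and $\lambda_n\ge a>0$. Thus $w$ satisfies (3.2), so $w\in\Omega$. Then $\langle p,p-w\rangle\le0$ by (2.2) with $K=\Omega$ and $u=0$.

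By (3.6) we also have $\langle y_n,y_n-p\rangle\le\varepsilon_n$. Therefore

$$\limsup_{n\in J}\|y_n-p\|^2=\limsup_{n\in J}\big[\langle y_n,y_n-p\rangle+\langle p,p-y_n\rangle\big]\le\langle p,p-w\rangle\le0 .$$

Hence $y_n\to p$ along $J$. The same then holds for $x_n$, for $Sy_n$, and for their convex combination $x_{n+1}$. ∎

*Proof of Theorem 3.1.* For $n\ge\min J$, let $m(n)$ be the largest element of $J$ not exceeding $n$. Since $J$ is infinite, $m(n)\to\infty$. No index $k$ with $m(n)<k\le n$ belongs to $J$, so (3.7) and Conclusion 3.3 give

$$d_{n+1}\le d_{m(n)+1}\to0.\qquad ∎$$

**Remark 3.4.** Three choices make the proof shorter than the arguments described in Section 1.

1. The term $\langle y_n,y_n-p\rangle$ is kept exact. It grows quadratically in $y_n$, so it supplies both boundedness and strong convergence along $J$. No separate bound or contraction-type recursion is required.
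2. The threshold $t_n\varepsilon_n$ is $o(t_n)$ but not summable. The set of indices where $d_n$ increases may be finite, which is why Maingé's argument has two cases. The set $J$ is always infinite.
3. Inequality (3.3) holds for every $v\in C$. It therefore gives the descent estimate and also shows that weak limits solve the variational inequality.

**Remark 3.5.** Neither (i) nor (ii) can be omitted, as Halpern [15] observed for his own iteration. Take $C=H=\mathbb R$, $S=I$ and $\alpha=\lambda_n=1$. If $Ax=x-1$, then $p=1$ and $x_{n+1}-1=\beta(x_n-1)-(1-\beta)\alpha_n$, so $x_n\to p$ forces (i). If $A=0$ and $x_0=1$, then $p=0$ and $x_n=\prod_{k<n}(1-(1-\beta)\alpha_k)$, so $x_n\to p$ forces (ii).

## 4. Application

The condition on successive step sizes can be removed from [3, Theorem 4.1] as well, by the reduction used there. For $0\le k<1$, a mapping $T:C\to C$ is *$k$-strictly pseudo-contractive* if

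$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C). \tag{4.1}$$

**Theorem 4.1.** *Suppose that $T:C\to C$ is $k$-strictly pseudo-contractive, $S:C\to C$ is non-expansive and $F=Fix(T)\cap Fix(S)\ne\emptyset$. Take $\beta\in(0,1)$, $\lambda_n\in[a,b]\subset(0,1-k)$, and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then, for every $x_0\in C$, the sequence $\{x_n\}$ given by*

$$\begin{cases} z_n=(1-\lambda_n)x_n+\lambda_nTx_n,\\ y_n=P_C[(1-\alpha_n)((1-\lambda_n)z_n+\lambda_nTz_n)],\\ x_{n+1}=\beta x_n+(1-\beta)Sy_n,\quad n\ge0,\end{cases} \tag{4.2}$$

*converges strongly to $P_F(0)$.*

*Proof.* Let $A=I-T$. Expanding the left side of (4.1) gives

$$2\langle Ax-Ay,x-y\rangle\ge(1-k)\|Ax-Ay\|^2,$$

so $A$ is inverse-strongly monotone with $2\alpha=1-k$. By (2.1), $\Omega=F$. Since $0<\lambda_n<1$, the point $x_n-\lambda_nAx_n$ already lies in $C$. Thus (4.2) coincides with (3.1), and Theorem 3.1 applies. ∎
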